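# Optimal Bounds for Frequency Sketches of Any Family of Fixed-Size Itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An itemset frequency sketch is a short summary of a database that tells us which sets of items occur together in an $\epsilon$ fraction of the rows. The known lower bounds assume that every $k$-set of items may be queried. We study sketches that only need to handle a given family $H$ of $k$-sets.

For fixed $k\ge2$ and $\epsilon$ below a constant depending on $k$, we show that every family $H$ has optimal sketch size $\Theta_k\big(\frac1\epsilon\sum_v\log(1+\epsilon\Delta_v)\big)$, where $\Delta_v$ counts the sets of $H$ containing item $v$. Thus the lower bound of Price [Pri14] extends to every query family, depends only on its degrees, and cannot be improved by more than a constant factor. Under the same assumptions we get tight bounds for every gap between the YES and NO thresholds, and for estimation to within $\pm\epsilon$. The hard databases for the indicator problem with $k\ge3$ are built from Ruzsa–Szemerédi graphs.

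## 1 Introduction

A database $\mathcal D$ is a list of any finite number of rows, each a subset of $[d]$. The *frequency* $f_T$ of an itemset $T\subseteq[d]$ is the fraction of rows containing $T$.

Often only some itemsets matter. For example, a round of the Apriori algorithm [AS94] tests a list of candidates of the same size. We therefore fix a family $H$ of $k$-subsets of $[d]$, known both when the sketch is made and when it is queried.

**Definition 1.1 (Indicator sketches).** Let $0<\gamma\le1$. An *$(H,\epsilon,\gamma)$-indicator sketch of size $m$* consists of a randomized encoder, which maps a database to $m$ bits, and a deterministic decoder, which maps these bits and a set $T\in H$ to YES or NO. For every database, with probability at least $3/4$, the decoder must say YES for all $T\in H$ with $f_T\ge\epsilon$ and NO for all $T\in H$ with $f_T\le(1-\gamma)\epsilon$.

**Definition 1.2 (Estimator sketches).** An *$(H,\epsilon)$-estimator sketch* is defined in the same way, except that the decoder must return $f_T$ to within $\pm\epsilon$ for all $T\in H$.

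The problem of [Pri14] has $\gamma=1/2$, with $H$ consisting of all $k$-sets. For that value of $\gamma$, two sketches are immediate:

- A sample of the rows uses $O(\frac d\epsilon\log(2|H|))$ bits.
- A table of the answers uses $|H|$ bits.

The logarithm in the first bound comes from a union bound over the queries. Price showed that a logarithm is needed when $H$ consists of all pairs: the size is $\Omega(\frac d\epsilon\log(\epsilon d))$ for $1/d\le\epsilon\le1/8$. His proof hides permutations in complete bipartite blocks of queries. A general family has no such blocks, so one might hope that some families are much cheaper than others with the same degrees. We show that none is.

Let $\Delta_v=|\{T\in H:v\in T\}|$.

**Theorem 1.3.** *For every $k\ge2$ there is an $\epsilon_k>0$ such that the following holds for every family $H$ of $k$-sets, all $0<\epsilon\le\epsilon_k$ and all $0<\gamma\le1$. The optimal size of an $(H,\epsilon,\gamma)$-indicator sketch is*
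$$\Theta_k\Big(\frac1{\gamma^2\epsilon}\sum_{v\in[d]}\log(1+\gamma^2\epsilon\Delta_v)\Big).$$

**Theorem 1.4.** *For the same $k$, $H$ and $\epsilon$, the optimal size of an $(H,\epsilon)$-estimator sketch is*
$$\Theta_k\Big(\sum_{v\in[d]}\log\binom{\Delta_v+\lceil1/\epsilon^2\rceil}{\Delta_v}\Big).$$

Here are some consequences for fixed $k$, $\epsilon\le\epsilon_k$ and $\gamma=1/2$. Let $a\in(0,1)$ be a constant.

- Suppose every item lies in at least $d^a$ queries and $\epsilon\ge d^{-a/2}$. Then $\Theta(\frac d\epsilon\log d)$ bits are needed, however the queries are arranged. So a family of $O(d^{1+a})$ queries can be as hard as all $\binom dk$.
- For the family of all $k$-sets, the indicator size is $\Theta(\frac d\epsilon\log(1+\epsilon d^{k-1}))$. This confirms the suggestion in [Pri14] that sampling stays optimal down to $\epsilon=d^{-(k-1-a)}$. For pairs, it also settles the range $\epsilon=d^{-1+o(1)}$ left open there.
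- For the same family, the estimator size is $\Theta(\frac d{\epsilon^2}\log(1+\epsilon^2d^{k-1}))$ whenever $\epsilon^2d^{k-1}\ge1$.

Our upper bounds have absolute constants. The constants in the lower bounds deteriorate quickly with $k$, and we leave open the right dependence on $k$ for a general family.

The earlier lower bounds that we know of all concern complete families of queries. Liberty, Mitzenmacher, Thaler and Ullman [LMTU16] prove $\Omega(\frac{kd}\epsilon\log\frac dk)$ for indicators when $k\ge3$ and $1/\epsilon=O\big(\binom{d/3}{\lfloor(k-1)/2\rfloor}\big)$. For estimators with fixed $k\ge 3$ and $1/\epsilon^2$ up to about $d^{k-2}$, they match sampling up to an iterated logarithm. They note that [VWWZ15] removes this factor when $\epsilon>1/\sqrt d$. Unlike ours, their theorems also track the dependence on $k$. Chierichetti et al. [CGK+26] give a simpler proof for constant error and itemsets of unrestricted size. Alon and Klartag [AK17] study the related problem of sketching inner products, where a cost of $\epsilon^{-2}\log(2+\epsilon^2d)$ per vector already appears.

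From [Pri14] we take the idea of encoding information in itemsets that never occur. Our two Ruzsa–Szemerédi graphs [RS78] are variants of constructions of Fischer et al. [FLN+02] and of Alon, Moitra and Sudakov [AMS12], the latter building on [FL12].

## 2 Notation

Logarithms are in base 2, and $r=k-1$. Implicit constants may depend on $k$. Define
$$\phi_N(x)=N\log(1+x/N),\qquad \psi_N(x)=N\log(1+x/N)+x\log(1+N/x),$$
with value $0$ if $x=0$ or $N=0$. Both functions are concave and increasing in each of $x$ and $N$. In particular, changing $N$ by a constant factor changes them by at most a constant factor. We have
$$\phi_N(x)=\Theta\big(\min(x,N)\log(2+x/N)\big),\qquad \psi_N(x)=\Theta\Big(\min(x,N)\log\Big(1+\frac{\max(x,N)}{\min(x,N)}\Big)\Big).$$
For positive integers, $\psi_N(x)=\Theta(\log\binom{x+N}x)$. So Theorem 1.3 concerns $\sum_v\phi_N(\Delta_v)$ with $N=1/(\gamma^2\epsilon)$, and Theorem 1.4 concerns $\sum_v\psi_N(\Delta_v)$ with $N=\lceil1/\epsilon^2\rceil$.

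Given a partition of $[d]$ into $X_1,\dots,X_r,V$, let $X=X_1\cup\dots\cup X_r$. The *link* of $v\in V$ is
$$G_v=\{e\in X_1\times\dots\times X_r: e\cup\{v\}\in H\}.$$
We call its members *edges*, and treat them both as tuples and as sets.

## 3 Proof

We start with the lower bounds. Let $\Phi$ be $\phi_N$ or $\psi_N$, and put each item into one of the $k$ parts at random. Concavity gives $\Phi(|G_v|)\ge\Phi(\Delta_v)|G_v|/\Delta_v$ when $\Delta_v>0$. Taking expectations, some partition satisfies
$$\sum_{v\in V}\Phi(|G_v|)\ge\frac{r!}{k^k}\sum_{v\in[d]}\Phi(\Delta_v).\tag{1}$$
It therefore suffices to prove lower bounds in terms of the link sizes of an arbitrary partition. We ignore items of $V$ with empty links.

Every database has at least one string on which the decoder is correct. So in the lower bounds we may assume that the encoder is deterministic and always succeeds. If the database depends on independent random bits $B_i$, and each $A_i$ is a function of an $m$-bit sketch, then
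$$m\ge\sum_i I(B_i;A_i),\tag{2}$$
where $I$ is mutual information.

We describe a database by the distribution of a random row. In Sections 3.1–3.4 all probabilities are rational, so finite databases realize them exactly. In Section 3.5 the inequalities on frequencies have slack, so close rational approximations suffice.

### 3.1 Pairs

The case $k=2$ with constant $\gamma$ needs only an adaptation of Price's construction. We state it for all $k$, because it will also handle very large links.

**Lemma 3.1.** *Let $\epsilon\le1/4$ and $i\in[r]$, and let $P_v$ be the projection of $G_v$ onto $X_i$. Every $(H,\epsilon,1)$-indicator sketch has size $\Omega(\sum_{v\in V}\phi_{1/\epsilon}(|P_v|))$.*

*Proof.* Color $X_i$ with $\ell=\lfloor1/(4\epsilon)\rfloor$ colors, and let $P_{v,c}$ be the part of $P_v$ with color $c$. For each $v$, choose any set $F_v\subseteq P_v$ with at most one item of each color.

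To draw a row, pick a uniform color and a uniform subset $R$ of that color class. The row consists of $R$, all of $X\setminus X_i$, and each $v\in V$ with $R\cap F_v=\emptyset$.

For $e\in G_v$, the frequency of $e\cup\{v\}$ is $0$ if $e_i\in F_v$. Otherwise it is at least $1/(4\ell)\ge\epsilon$. The sketch thus determines every $F_v$, so its size is at least $\sum_{v,c}\log(1+|P_{v,c}|)$.

Now choose the coloring at random. Then $|P_{v,c}|$ is binomial with mean $\mu=|P_v|/\ell$. By the Paley–Zygmund inequality, it is at least $\max(1,\mu/2)$ with probability at least $\mu/(4+4\mu)$. Hence $\mathbb E\log(1+|P_{v,c}|)=\Omega(\log(1+\mu))$, and summing over $v$ and $c$ gives the claim. ∎

To see what changes for triples, suppose $G_v$ is a complete bipartite graph with sides $a$ and $b$, where $ab=1/\epsilon$. We would like a typical row to contain about one edge of $G_v$. This suggests sampling $X_1$ at rate $1/a$ and $X_2$ at rate $1/b$. But the links share their items, and they may call for about $\log(1/\epsilon)$ different pairs of rates. Dividing the rows among all of these would push the frequencies below the threshold. The next two sections construct a constant number of row distributions that together serve all links.

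### 3.2 Induced matchings

A matching in a graph is *induced* if its endpoints span no other edge.

**Definition 3.2.** A *gadget* is a bipartite graph with sides $Z,Y$ and at least $|Z||Y|/8$ edges, together with a partition of its edges into induced matchings of a common size $\alpha|Z|$. A *setting* is a gadget together with a rational $p\in(0,1]$. The setting *fits* a real number $t$ if
$$p/|Z|\le2^{-t}\le8\alpha p.$$

**Lemma 3.3.** *For every $\beta\in(0,1)$ there is a $J$ such that, for all sufficiently large $L$, there is a list of at most $J$ settings with the following properties. Each has $8|Y|\le2^{\beta L}$, and every $t\in[0,L]$ is fit by one of them.*

*Proof.* Suppose a bipartite graph has $E\ge|Z||Y|/4$ edges, partitioned into at most $U$ induced matchings. Cut each matching into pieces of exactly $\lceil E/(2U)\rceil$ edges, and delete the leftover edges. At most $E/2$ edges are deleted, so we get a gadget with
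$$\alpha\ge|Y|/(8U).\tag{3}$$

We build two graphs whose vertices are vectors of a large even dimension $D$. In both, we group the edges $(z,y)$ by the value of $z+y$. Each group is a matching. If $(z,y)$ and $(z',y')$ are distinct edges in one group, then
$$\langle z',y\rangle-\langle z',y'\rangle=\|z'\|^2-\langle z,z'\rangle.\tag{4}$$
To show that the groups are induced, we check that (4) prevents $(z',y)$ from being an edge.

*First graph.* Take $Z\subseteq\{\pm1\}^D$ with $|\langle z,z'\rangle|\le D/2$ for distinct $z,z'$. By Hoeffding's inequality, a greedy choice gives $|Z|\ge\frac12\exp(D/8)$. Let $Y=(\mathbb Z/2D\mathbb Z)^D$, and join $z$ to $y$ if $\langle z,y\rangle\bmod2D$ lies in $\{0,\dots,D/2-1\}$. The density is $1/4$.

Here (4) holds modulo $2D$, and its right side lies in $[D/2,3D/2]$. So the groups are induced. There are at most $|Y|$ of them, and (3) gives $\alpha\ge1/8$. Take $D=2\lceil L^{0.9}\rceil$ and $p=1$. Then $\log|Y|=o(L)$, and the setting fits every $t\in[0,L^{0.8}]$.

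*Second graph.* Let $u=\lceil D^{0.1}\rceil$ and $W=\lfloor\sqrt D/(16u)\rfloor$. A greedy choice gives at least $(\sqrt u/2)^D$ vectors in $[u]^D$ with pairwise Hamming distance at least $D/2$. Their norms take at most $u^2D$ values. Let $Z$ consist of those with the most common norm, so that $\log|Z|\ge(D\log D)/40$ for large $D$.

Let $Y=\{-W,\dots,W\}^D$, and join $z$ to $y$ if $|\langle z,y\rangle|<D/8$. For uniform $y$, this inner product has mean zero and variance at most $u^2DW^2\le D^2/256$. So the density is at least $3/4$.

The right side of (4) equals $\|z-z'\|^2/2\ge D/4$, so the groups are induced. Their number is at most
$$(2W+u)^D\le|Y|\exp(uD/W)=|Y|\,2^{O(D^{0.7})}.$$

Take $D=2\lfloor\beta L/(4\log L)\rfloor$. For large $L$ we have $\log|Y|\le\beta L/2$ and $\log|Z|\ge\beta L/100$, and (3) gives $8\alpha\ge2^{-L^{0.8}}$. With $p=2^{-a}$, the setting fits every $t\in[a+L^{0.8},\,a+\beta L/100]$. Let $a$ range over the multiples of $\lfloor\beta L/200\rfloor$ in $[0,L]$. These $O(1/\beta)$ settings cover $[L^{0.8},L]$. ∎

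### 3.3 Rows that serve every link

We first find suitable sampling rates for a single edge. Let $G\subseteq X_1\times\dots\times X_r$ have $n\ge1$ edges. For $e\in G$, let $w_i(e)$ be the probability that a uniform edge of $G$ agrees with $e$ in coordinate $i$, given that it agrees in all earlier coordinates. Then $\prod_iw_i(e)=1/n$. Write $A(e,e')=\{i:e_i\ne e'_i\}$, and call $e$ *light* if
$$\sum_{e'\in G}\ \prod_{i\in A(e,e')}w_i(e)\le2^{r+1}.$$

**Lemma 3.4.** *At least half the edges of $G$ are light.*

*Proof.* Fix $e'\in G$ and $A\subseteq[r]$, and build a tuple one coordinate at a time. For $i\notin A$, copy $e'_i$, and abort if the result is not a prefix of an edge. For $i\in A$, draw coordinate $i$ of a uniform edge with the current prefix.

Each $e\in G$ with $A(e,e')=A$ is produced with probability $\prod_{i\in A}w_i(e)$, so these products sum to at most $1$. Summing over $e'$ and $A$, the left side in the definition of light has average at most $2^r$. Markov's inequality finishes the proof. ∎

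The next lemma is the main step. Let $\delta=1/(4r)$.

**Lemma 3.5.** *There are constants $C,L_0\ge1$, depending only on $r$, with the following property. Take any integer $L\ge L_0$, any nonempty links $G_v$, and any weights $\omega_v\ge0$. Put $K_v=\max(1,|G_v|/2^L)$. Then there are $b\le C$ distributions $\mu_1,\dots,\mu_b$ on sets $R\subseteq X$, and subsets $G'_v\subseteq G_v$, such that:*

1. *$\sum_v\omega_v|G'_v|\ge\frac1C\sum_v\omega_v|G_v|$.*
2. *$\Pr_{\mu_s}[e\subseteq R]=2^{-L}$ for all $s$, all $v$ and all $e\in G'_v$.*
3. *For each $v$ and $e\in G'_v$ there is an index $s=s(v,e)$ for which the numbers $q(e')=\Pr_{\mu_s}[e'\subseteq R\mid e\subseteq R]$ satisfy $\sum_{e'\in G'_v}q(e')\le CK_v$. If $K_v\le2^{\delta L}$, they also satisfy $\sum_{e'\in G'_v}q(e')^2\le C$.*

*Proof.* Take the list from Lemma 3.3 with $\beta=2\delta/r$.

*The distributions.* A *template* consists of a *pivot* $j\in[r]$ and, for each $i\ne j$, a setting from the list, with parameters $Z_i,Y_i,\alpha_i,p_i$. Let $U_i\le|Y_i|/\alpha_i$ be the number of matchings in the $i$th gadget. Define
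$$p_j=2^{-L}\prod_{i\ne j}\frac{U_i}{p_i}\ \le\ 2^{-L}\prod_{i\ne j}\frac{|Y_i|}{\alpha_ip_i}.\tag{5}$$
We keep only the templates with $p_j\le2^{-\delta L}$. Their number is $b\le rJ^{r-1}$.

Independently for each template, give the items independent uniform labels. An item $x\in X_i$ with $i\ne j$ gets one label $z(x)\in Z_i$. An item $x\in X_j$ gets a label $y_i(x)\in Y_i$ for every $i\ne j$. The $i$th *label pair* of an edge $e$ is $(z(e_i),y_i(e_j))$. Call $e$ *compatible* if, in every template, all its label pairs are edges of the corresponding gadgets. This happens with probability at least $8^{-rb}$.

Given the labels, a template defines a distribution as follows. Choose a uniform matching from the partition of each of its gadgets, independently. An item is eligible if all its labels are endpoints of the corresponding chosen matchings. For every $i\in[r]$, put each eligible item of $X_i$ into $R$ independently with probability $p_i$.

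The matchings are induced. So the items of a compatible edge are all eligible exactly when each of its label pairs belongs to the chosen matching. Such an edge therefore lies in $R$ with probability $p_j\prod_{i\ne j}p_i/U_i=2^{-L}$. We will put only compatible edges into $G'_v$, which gives property 2.

*The template for an edge.* Fix $v$ and a light edge $e\in G_v$. Write $n=|G_v|$, $w_i=w_i(e)$ and $t_i=\log(1/w_i)$, so that $\sum_it_i=\log n$. Let $j$ maximize $t_j$. Let $\lambda$ be the largest number in $(0,1]$ with $\lambda\log n\le(1+\delta)L$. Then
$$\sum_{i\ne j}\lambda t_i\le(1-1/r)(1+\delta)L\le(1-3\delta)L.$$
For each $i\ne j$, choose a setting that fits $\lambda t_i$. By (5),
$$p_j\le2^{-L}\prod_{i\ne j}8|Y_i|2^{\lambda t_i}\le2^{-L+2\delta L+(1-3\delta)L}=2^{-\delta L}.$$
So this is one of our templates, and we call it $s(v,e)$. It does not depend on the labels.

Put $\kappa=n^{1-\lambda}=\max(1,n/2^{(1+\delta)L})$. Then $\kappa\le K_v$, and $\kappa=1$ if $K_v\le2^{\delta L}$.

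*Overlaps.* Condition on the labels of the items of $e$, and suppose that $e$ is compatible. In template $s(v,e)$, let $M_i$ be the matching containing the $i$th label pair of $e$. For $e'\in G_v$, let $\tilde q(e')$ equal $q(e')$ if $e'$ is compatible, and $0$ otherwise. Write $A=A(e,e')$.

We have $\tilde q(e')\le\prod_{i\in A}p_i$. Moreover, $\tilde q(e')=0$ unless the $i$th label pair of $e'$ lies in $M_i$ for every $i\ne j$. We take the expectation over the remaining labels in two cases.

If $j\notin A$, then for each $i\in A$ the label $z(e'_i)$ must equal $z(e_i)$. Hence
$$\mathbb E\,\tilde q(e')\le\prod_{i\in A}\frac{p_i}{|Z_i|}\le\prod_{i\in A}2^{-\lambda t_i}\le\kappa\prod_{i\in A}w_i.$$

If $j\in A$, then the $i$th label pair lies in $M_i$ with probability $1/|Y_i|$ for $i\notin A$, and with probability $\alpha_i/|Y_i|$ for $i\in A\setminus\{j\}$. These events are independent. Using (5) and $1/(\alpha_ip_i)\le8\cdot2^{\lambda t_i}\le8/w_i$, we get
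$$\mathbb E\,\tilde q(e')\le2^{-L}\prod_{i\notin A}\frac1{\alpha_ip_i}\le8^r2^{-L}\prod_{i\notin A}\frac1{w_i}\le8^rK_v\prod_{i\in A}w_i.$$

Since $e$ is light, the quantity
$$Q=\frac1\kappa\sum_{e':\,e'_j=e_j}\tilde q(e')+\frac1{K_v}\sum_{e':\,e'_j\ne e_j}\tilde q(e')$$
has conditional expectation at most $2^{4r+1}$.

*Conclusion.* Let $G'_v$ consist of the light, compatible edges with $Q\le2^{4r+2}$. Each light edge qualifies with probability at least $8^{-rb}/2$. By Lemma 3.4 and averaging, some choice of labels gives property 1.

For $e\in G'_v$ we have $\sum_{e'\in G'_v}q(e')\le K_vQ$. If $K_v\le2^{\delta L}$, then $\kappa=1$, and $q(e')\le p_j\le1/K_v$ whenever $e'_j\ne e_j$. In that case $\sum_{e'\in G'_v}q(e')^2\le Q$. This gives property 3. ∎

### 3.4 Frequent versus absent itemsets

**Lemma 3.6.** *For $\epsilon$ sufficiently small in terms of $k$, every $(H,\epsilon,1)$-indicator sketch has size $\Omega(\sum_{v\in V}\phi_{1/\epsilon}(|G_v|))$.*

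*Proof.* If $|G_v|>\epsilon^{-2r}$, then some projection $P_v$ has size at least $|G_v|^{1/r}\ge\epsilon^{-2}$. Thus $\epsilon|P_v|\ge|G_v|^{1/(2r)}$, which gives $\phi_{1/\epsilon}(|P_v|)\ge\phi_{1/\epsilon}(|G_v|)/(2r)$. Averaging Lemma 3.1 over $i\in[r]$ proves the bound for the sum over these $v$. It remains to prove it for the sum over the other $v$.

Let $L=\lfloor\log(1/(2C\epsilon))\rfloor$, which we may assume is at least $L_0$. Trim any remaining link that is too large down to $\lfloor2^{(1+\delta)L}\rfloor$ edges. A trimmed link has $\phi_{1/\epsilon}(|G_v|)=\Theta(L/\epsilon)$ both before and after trimming. Now $K_v\le2^{\delta L}$ for all $v$.

Put $c=2^{-34C}$ and $\pi_v=c/K_v$. Apply Lemma 3.5 with $\omega_v=\pi_v\log(1/\pi_v)$. Form $F_v\subseteq G'_v$ by including each edge with probability $\pi_v$, independently over all edges and all $v$. To draw a row, choose $s\in[b]$ uniformly and $R\sim\mu_s$. The row consists of $R$ and each $v$ such that $R$ contains no edge of $F_v$.

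Consider the query $e\cup\{v\}$ for $e\in G'_v$. If $e\in F_v$, its frequency is $0$ and the answer is NO. Otherwise, counting only the rows with $s=s(v,e)$,
$$f_{e\cup\{v\}}\ge\frac{2^{-L}}b(1-\Xi),\qquad\text{where }\ \Xi=\sum_{e'\in F_v\setminus\{e\}}q(e').$$
Since $2^{-L}/b\ge2\epsilon$, the answer is then YES whenever $\Xi\le1/2$.

By property 3, $\mathbb E\,\Xi\le cC\le1/4$ and $\operatorname{Var}\Xi\le C\pi_v$. Chebyshev's inequality gives $\Pr[\Xi>1/2]\le16C\pi_v$. So the answer is NO with probability at most $17C\pi_v$.

A YES implies $e\notin F_v$. The mutual information between the answer and the bit $\mathbf 1[e\in F_v]$ is therefore at least
$$\pi_v\log(1/\pi_v)-17C\pi_v\ge\omega_v/2.$$
By (2) and property 1, the sketch has size at least $\sum_v\omega_v|G_v|/(2C)$. Finally,
$$\omega_v|G_v|=c\min(|G_v|,2^L)\log(K_v/c)=\Omega(\phi_{1/\epsilon}(|G_v|)).\qquad∎$$

### 3.5 Small gaps and estimation

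For these problems we need to shift individual frequencies by small amounts. We use the standard duality argument for $\Lambda(2)$ sets; see [Rud60]. For a function $g$ on $\{\pm1\}^X$, write $\hat g(S)=\mathbb E[g(\xi)\prod_{x\in S}\xi_x]$, where $\xi$ is uniform.

**Lemma 3.7.** *Let $a\in\mathbb R^{G_v}$ satisfy $\|a\|_2\le3^{-r}$. There is a function $g:\{\pm1\}^X\to[-1,1]$ with the following property. If each $x\in X$ is present when $\xi_x=1$, and $v$ is present with probability $(1+g(\xi))/2$, then for every $e\in G_v$ the set $e\cup\{v\}$ is present with probability $2^{-k}(1+a_e)$.*

*Proof.* Bonami's lemma [O'D14, §9.1] states that $\mathbb EP^4\le9^r(\mathbb EP^2)^2$ for every polynomial $P(\xi)$ of degree at most $r$. Hölder's inequality then gives $\|P\|_2\le3^r\|P\|_1$. So on these polynomials, the functional $P\mapsto\sum_ea_e\hat P(e)$ has norm at most $1$ with respect to $L_1$.

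By the Hahn–Banach theorem, it equals $P\mapsto\mathbb E[gP]$ for some $g$ with $|g|\le1$. Thus $\hat g(e)=a_e$ for $e\in G_v$, and $\hat g(S)=0$ for $|S|<r$. Expanding $\mathbb E\big[\frac{1+g}2\prod_{x\in e}\frac{1+\xi_x}2\big]$ gives the claim. ∎

**Lemma 3.8.** *For $\epsilon$ sufficiently small in terms of $k$, every $(H,\epsilon)$-estimator sketch has size $\Omega(\sum_{v\in V}\psi_N(|G_v|))$, where $N=\lceil1/\epsilon^2\rceil$.*

*Proof.* Let $B=\lfloor(6^k\epsilon)^{-2}\rfloor=\Theta(N)$. For each $v$, choose any integer vector $z_v$ indexed by $G_v$ with $\|z_v\|_2^2\le B$. Apply Lemma 3.7 to $a=3\cdot2^k\epsilon z_v$, using the same $\xi$ for all $v$. Two different choices differ by at least $3\epsilon$ in some queried frequency. So the sketch determines every $z_v$.

Write $n=|G_v|$. If $B\le n$, there are at least $2^B\binom nB\ge(2n/B)^B$ choices of $z_v$. If $B>n$, there are at least $(1+\lfloor\sqrt{B/n}\rfloor)^n$. In both cases the logarithm is $\Omega(\psi_B(n))$. ∎

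**Lemma 3.9.** *For $\epsilon$ and $\gamma$ sufficiently small in terms of $k$, every $(H,\epsilon,\gamma)$-indicator sketch has size $\Omega(\sum_{v\in V}\phi_N(|G_v|))$, where $N=1/(\gamma^2\epsilon)$.*

*Proof.* Set
$$L=\lfloor\log(1/\epsilon)\rfloor-k,\qquad\eta=8C\gamma,\qquad B=9^{-r}/\eta^2,\qquad\pi_v=\frac{\min(1,B/K_v)}{8C}.$$
We may assume that $L\ge L_0$, $B\ge2$ and $\gamma<1/4$. Apply Lemma 3.5 to the untrimmed links with $\omega_v=\pi_v\log(1/\pi_v)$. Again let $F_v$ contain each edge of $G'_v$ independently with probability $\pi_v$.

Let $\theta=(1-2\gamma)\epsilon2^{L+k}\le1$. With probability $1-\theta$, a row is empty. Otherwise draw a uniform $s\in[b]$, a set $R\sim\mu_s$, and independent uniform signs $\xi$. Include the items $x\in R$ with $\xi_x=1$.

Include each $v$ as in Lemma 3.7, using a vector $a$ that depends on $R$. If $R$ contains at most $B$ edges of $F_v$, then $a$ equals $\eta$ on those edges and $0$ elsewhere. Otherwise $a=0$. In both cases $\|a\|_2\le3^{-r}$.

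For $e\in G'_v$, let $\rho$ be the probability that $R$ contains at most $B$ edges of $F_v$, given that $e\subseteq R$. By property 2,
$$f_{e\cup\{v\}}=(1-2\gamma)\,\epsilon\,\big(1+\eta\rho\,\mathbf 1[e\in F_v]\big).$$
In particular, the answer is NO if $e\notin F_v$.

Now condition on $e\in F_v$. Given $e\subseteq R$ and $s=s(v,e)$, the expected number of other edges of $F_v$ in $R$ is at most $\pi_vCK_v\le B/8$. Here the expectation is over both $F_v$ and $R$. Since $B-1\ge B/2$, the total number of such edges exceeds $B$ with probability at most $1/4$. So with probability at least $1/2$ over $F_v$, it exceeds $B$ with probability at most $1/2$ over $R$.

By property 2, $s$ is still uniform given $e\subseteq R$. For these choices of $F_v$ we therefore have $\rho\ge1/(2C)$, and
$$f_{e\cup\{v\}}\ge(1-2\gamma)(1+4\gamma)\epsilon>\epsilon.$$

Thus the answer is YES with probability at least $\pi_v/2$, and a YES implies $e\in F_v$. Mutual information is the expected divergence of the posterior from the prior, so here it is at least $\frac{\pi_v}2\log(1/\pi_v)=\omega_v/2$. By (2) and property 1, the size is $\Omega(\sum_v\omega_v|G_v|)$.

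Finally, $\pi_v=\min(1,B2^L/|G_v|)/(8C)$ and $B2^L=\Theta(N)$. Hence $\omega_v|G_v|=\Omega(\phi_N(|G_v|))$. ∎

### 3.6 Matching sketches

The upper bounds come from storing a sample that is too small for a union bound, together with corrections for its errors.

**Lemma 3.10.** *Let $0<\epsilon,\gamma\le1$. There is an $(H,\epsilon,\gamma)$-indicator sketch of size $O(\sum_v\phi_N(\Delta_v))$ with $N=1/(\gamma^2\epsilon)$. There is an $(H,\epsilon)$-estimator sketch of size $O(\sum_v\psi_N(\Delta_v))$ with $N=\lceil1/\epsilon^2\rceil$. The constants are absolute.*

*Proof.* Ignore items of degree $0$. The others have $\psi_N(\Delta_v)\ge\phi_N(\Delta_v)\ge1$. Draw a sequence of independent uniform rows of $\mathcal D$. For each item $v$, record whether it appears in each of the first
$$n_v=\lceil8N\ln(1+\Delta_v/N)\rceil=O(\phi_N(\Delta_v))$$
rows. Assign each $T\in H$ to an item $v\in T$ of least degree, breaking ties in a fixed way. The decoder can compute the frequency $\tilde f_T$ of $T$ among the first $n_v$ rows.

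For each $v$ we also store an integer correction $z_T$ for each of the at most $\Delta_v$ sets assigned to it. If the absolute values of these corrections sum to $j$, they have a prefix-free encoding of length
$$O(\log(2+j))+\log\binom{\Delta_v+j}j+\min(\Delta_v,j)=O(1+\psi_j(\Delta_v)).$$
The three terms pay for $j$, the absolute values and the signs. The last expression is concave in $j$, so it is enough to bound $\mathbb Ej$.

For the indicator, the tentative answer is YES when $\tilde f_T\ge(1-\gamma/2)\epsilon$. Put $z_T=1$ if this answer is incorrect, and $z_T=0$ otherwise. The Chernoff bound gives
$$\mathbb Ez_T\le\exp(-n_v\gamma^2\epsilon/8)\le(1+\Delta_v/N)^{-1}.$$
So $\mathbb Ej\le\min(\Delta_v,N)$, and the corrections for $v$ have expected length $O(\phi_N(\Delta_v))$.

For the estimator, let $z_T$ be an integer nearest to $(f_T-\tilde f_T)/(2\epsilon)$, and answer $\tilde f_T+2\epsilon z_T$. Hoeffding's inequality gives
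$$\mathbb E|z_T|\le\sum_{h\ge1}2\exp\big(-2n_v(2h-1)^2\epsilon^2\big)\le2\sum_{h\ge1}(1+\Delta_v/N)^{-h}=2N/\Delta_v.$$
So $\mathbb Ej\le2N$, and the corrections for $v$ have expected length $O(\psi_N(\Delta_v))$.

In both cases all corrected answers are valid. With probability at least $3/4$, the total length is at most four times its expectation. ∎

*Proof of Theorems 1.3 and 1.4.* Lemma 3.10 gives both upper bounds. For the lower bounds, choose a partition satisfying (1). Lemma 3.8 then proves Theorem 1.4, and Lemma 3.9 proves Theorem 1.3 for $\gamma$ below a constant depending on $k$. For larger $\gamma$ we have $1/(\gamma^2\epsilon)=\Theta(1/\epsilon)$. Every $(H,\epsilon,\gamma)$-indicator sketch is also an $(H,\epsilon,1)$-indicator sketch, so Lemma 3.6 applies. ∎

## References

[AK17] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017. arXiv:1610.00239.

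[AMS12] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. arXiv:1111.0253.

[AS94] R. Agrawal and R. Srikant. Fast algorithms for mining association rules in large databases. *VLDB*, 1994.

[CGK+26] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

[FL12] J. Fox and P.-S. Loh. On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica*, 32, 2012.

[FLN+02] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[LMTU16] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016. arXiv:1407.3740.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

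[Pri14] E. Price. Optimal lower bound for itemset frequency indicator sketches. arXiv:1410.2640, 2014.

[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai 18, 1978.

[Rud60] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.*, 9, 1960.

[VWWZ15] D. Van Gucht, R. Williams, D. P. Woodruff, and Q. Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. *PODS*, 2015.
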